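# A Query Dichotomy for Low-Rank Approximation of Monotone Functions of Positive Semidefinite Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Musco and Woodruff showed that a relative-error rank-$k$ approximation of an $n\times n$ positive semidefinite matrix $A$, in the Frobenius norm, can be found from a number of entries nearly linear in $n$. We determine for which nondecreasing $f:[0,\infty)\to[0,\infty)$ this remains possible when the target is $f(A)$ and the entries read are those of $A$. If there is an $S\ge1$ with $f(x+h)-f(x)\le Sf(h)$ for all $x\ge0$ and $h>0$, then $\tilde O(nkS^2/\epsilon^2)$ entries give a $(1+\epsilon)$-approximation. If there is none, then $\Omega(n^2)$ entries are needed for every finite approximation factor. In particular, the result for $A$ does not extend to $A^\alpha$ for any $\alpha>1$.

For $\epsilon$ and $k/n$ below suitable constants, we also prove bounds that are tight up to logarithmic factors and the trivial cap $n^2$. The rate $nkS^2/\epsilon^2$ is attained by an explicit step function. Every fixed concave $f$ with $f(0)=0$ that is not constant on $(0,\infty)$ has complexity $nk/\epsilon$. For fixed $\alpha>1$ and nonzero eigenvalues in $[1,\kappa]$, $\kappa\ge6$, the complexity of $A^\alpha$ is $nk\kappa^{2\alpha-2}/\epsilon$.

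## 1 Introduction

Low-rank approximation of a general matrix requires reading a constant fraction of it, since one unread entry may dominate all the others. Positive semidefinite (PSD) matrices are an exception. Musco and Woodruff [MW17] showed how to find a rank-$k$ matrix $B$ with $\|A-B\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2$ from $nk\cdot\mathrm{poly}(\log n/\epsilon)$ entries of a PSD matrix $A$. Here $A_k$ is the best rank-$k$ approximation. They also proved an $\Omega(nk/\epsilon)$ lower bound, which Bakshi, Chepurko and Woodruff [BCW20] matched up to logarithmic factors.

The starting point of [MW17] is that the same entries of $A$ were already known to give a near-optimal projection for $A^{1/2}$ [MM17]. Their contribution was to move from the exponent $1/2$ to the exponent $1$. We ask how much further one can go.

### 1.1 Low-Rank Approximation of Matrix Functions

Throughout, $f:[0,\infty)\to[0,\infty)$ is nondecreasing, $1\le k<n$, and $A$ is PSD with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. The goal is a matrix $B$ of rank at most $k$ with

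$$\|f(A)-B\|_F^2\le(1+\epsilon)\,\mathrm{OPT}_f^2,\qquad \mathrm{OPT}_f^2=\sum_{i>k}f(\lambda_i)^2. \tag{1}$$

Algorithms may be randomized and adaptive. They read exact entries of $A$, and we count only these reads. Let $\mathcal Q_f(n,k,\epsilon)$ be the least worst-case number of reads with which (1) can be achieved with probability $2/3$ on every PSD input. The notation $\tilde O,\tilde\Theta$ hides powers of $\log n$.

Persson and Kressner [PK23] proposed approximating $f(A)$ by applying $f$ to a Nyström approximation of $A$. Persson, Meyer and Musco [PMM24] proved a general transfer theorem for operator monotone $f$. In the Frobenius norm, it assumes an approximation that lies below $A$ in the semidefinite order and satisfies a strengthened error bound. Colbrook and Stepaniants [CS26] prove a Frobenius transfer theorem beyond operator monotone functions.

These results concern a particular way of forming the approximation. They do not say what an arbitrary algorithm can do with few entries, and we know of no earlier entry lower bound for (1) with nonlinear $f$.

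### 1.2 Our Results

Whether a sublinear number of entries suffices is decided by one inequality.

**Definition 1 (Increment Constant).** Let $\omega(h)=\sup_{x\ge0}\,(f(x+h)-f(x))$. We write $S(f)$ for the least $S\ge0$ such that $\omega(h)\le Sf(h)$ for all $h>0$, and $S(f)=\infty$ if there is none.

Subadditive functions, which include the concave ones, have $S(f)\le1$.

**The dichotomy.** If $S(f)\le S$ with $S\ge1$, then $\mathcal Q_f=\tilde O(nkS^2/\epsilon^2)$ for $\epsilon\le1$ (Theorem 9). If $S(f)=\infty$, then $\Omega(n^2)$ reads are needed for any finite approximation factor (Theorem 11). No fixed $f$ has a complexity such as $n^{3/2}$ at constant $k$ and $\epsilon$.

The hard functions include $x^\alpha$ for every $\alpha>1$, $x\log(1+x)$, $e^x-1$ and $\max(x-1,0)$. They also include $x^2/(x^2+\lambda)$, whose trace is the statistical dimension in the ridge regression result of [MW17]. By contrast, $x/(x+\lambda)$ is easy.

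**Tight bounds.** Suppose that $\epsilon$ and $k/n$ are small enough. The general upper bound is then optimal up to logarithmic factors, for each $S\ge1$ (Theorem 13). For $S=1$ the hard function is $\lceil x\rceil$.

We also give a lower bound for each individual $f$ with $f(0)=0$ (Theorem 12). If $0<f(z)<f(x)$ for some $0<z<x$, then

$$\mathcal Q_f=\Omega(\min\{n^2,nk\rho/\epsilon\}),\qquad \rho=\frac{z^2}{x^2}\cdot\frac{f(x)^2-f(z)^2}{f(z)^2},$$

provided $\epsilon\le\rho/40$ and $k\le n/800$. This is tight for concave functions and for powers on a bounded spectral interval (Section 6). For $f(x)=x$, it shows that the lower bound of [MW17] already holds for matrices of rank $O(k/\epsilon)$ whose nonzero eigenvalues are within a factor $6$ of each other.

| Source | Function | Entries read |
|---|---|---|
| [MM17] | $\sqrt x$ (implicit projection) | $nk\cdot\mathrm{poly}(\log n/\epsilon)$ |
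| [MW17], [BCW20] | $x$ | $\tilde\Theta(nk/\epsilon)$ |
| **Our results** | | |
| Theorem 11 | $S(f)=\infty$ | $\Theta(n^2)$ |
| Theorems 9, 13 | worst $f$ with $S(f)\le S$ | $\tilde\Theta(nkS^2/\epsilon^2)$ |
| Corollary 16 | fixed concave $f$, $f(0)=0$, not constant on $(0,\infty)$ | $\tilde\Theta(nk/\epsilon)$ |
| Corollary 18 | $x^\alpha$, fixed $\alpha>1$, spectrum in $\{0\}\cup[1,\kappa]$, $\kappa\ge6$ | $\tilde\Theta(nk\kappa^{2\alpha-2}/\epsilon)$ |

*Table 1: Query complexity of (1). All bounds are capped at $n^2$. The $\tilde\Theta$ bounds assume that $\epsilon$ and $k/n$ are small enough.*

### 1.3 Proof Overview

The lower bound in [MW17] plants all-ones blocks in the identity. The tail of that matrix has about $n$ unit eigenvalues, so a block matters for $f(A)$ only if $f$ magnifies it by about $\sqrt{\epsilon n/k}$. For slowly growing $f$ such blocks are easy to find, and for bounded $f$ they need not exist.

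We use matrices of low rank instead. A few known *anchor* indices carry the large eigenvalues. Each remaining index is linked to one of $r$ anchor types, chosen secretly, and carries a secret sign. Learning a typical sign costs $\Omega(r)$ reads. The signs either perturb the top eigenvectors (Theorem 12) or break near-ties between eigenvalues (Theorem 13). Hiding labels behind sparse inner products is also the idea of the kernel $k$-means lower bound of Fernandez, Woodruff and Yasuda [FWY19].

For the general upper bound, we approximate $A$ in the spectral norm to accuracy $\|A-A_K\|_F/\sqrt K$, where $K=O(kS^2/\epsilon^2)$. The inequality $\omega\le Sf$ shows that, at this accuracy, $f$ cannot vary by much compared with $\mathrm{OPT}_f$.

### 1.4 Some Further Intuition

The planted block argument of [MW17] for Schatten norms suggests a bound near $n^{2-1/\alpha}$ for $A^\alpha$. That bound would be almost linear for $\alpha$ close to $1$. The actual obstruction is accuracy: noise of size $z$ turns an eigenvector of eigenvalue $x$ by an angle of order $z/x$. This changes $f(A)$ by about $f(x)z/x$, while the noise contributes only $f(z)$ to the tail. If $f(x)/x$ grows without bound, even one unread entry matters.

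The two rates $1/\epsilon$ and $1/\epsilon^2$ have different causes. A small error in an eigenvector enters (1) quadratically. Choosing the wrong one of two nearly tied eigenvalues enters linearly, and an irregular $f$ can make this choice both difficult and costly.

### 1.5 Open Questions

For an individual irregular $f$ with $S(f)<\infty$ and $f(0)=0$, our bounds leave a gap between $nk/\epsilon$ and $nk/\epsilon^2$. It would be interesting to read the exact rate off $f$. We also do not know the analogous criterion for non-monotone functions, or whether the logarithmic factors can be removed.

### 1.6 Paper Outline

**Section 2: Transferring Error Bounds.** We relate errors for $A$ to errors for $f(A)$.

**Section 3: Residual Sampling.** We obtain the spectral approximation from $\tilde O(nK)$ entries.

**Section 4: Full Algorithms.** We prove the two upper bounds.

**Section 5: Query Lower Bounds.** We prove the three lower bounds.

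**Section 6: Concave Functions and Powers.** We match the bounds for natural families of functions.

## 2 Transferring Error Bounds

Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $A$ for $\lambda_1,\dots,\lambda_n$, and put $\tau=\lambda_{k+1}$. We expand the error in two bases, as in the Hoffman–Wielandt inequality [HW53].

**Lemma 2 (Excess Error).** Let $v_1,\dots,v_k$ be orthonormal and let $\mu_1,\dots,\mu_k\ge0$. Put $p_{ij}=\langle u_i,v_j\rangle^2$ and $p_i=\sum_{j\le k}p_{ij}$. For $B=\sum_{j\le k}f(\mu_j)v_jv_j^T$,

$$\begin{aligned}\|f(A)-B\|_F^2-\mathrm{OPT}_f^2={}&\sum_{j\le k}\sum_i p_{ij}\,(f(\lambda_i)-f(\mu_j))^2\\&+\sum_{i\le k}(1-p_i)(f(\lambda_i)^2-f(\tau)^2)+\sum_{i>k}p_i(f(\tau)^2-f(\lambda_i)^2).\end{aligned}\tag{2}$$

Moreover, if the columns of any matrix $B$ lie in the range of a rank-$k$ orthogonal projection $P$, then

$$\|f(A)-B\|_F^2-\mathrm{OPT}_f^2\ge(f(\lambda_k)^2-f(\tau)^2)\sum_{i\le k}\|(I-P)u_i\|^2.\tag{3}$$

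*Proof.* Let $P=\sum_{j\le k}v_jv_j^T$. The first sum in (2) is $\|(f(A)-B)P\|_F^2$. The rest of the squared error is $\|f(A)(I-P)\|_F^2=\sum_i(1-p_i)f(\lambda_i)^2$. Subtracting $\mathrm{OPT}_f^2$ and using $\sum_{i\le k}(1-p_i)=\sum_{i>k}p_i$ gives the other two sums.

For (3), use $\|f(A)-B\|_F\ge\|(I-P)f(A)\|_F$, apply the same calculation, and drop the last sum. ∎

For a PSD matrix $\tilde A$ with eigenpairs $(\mu_j,v_j)$ in decreasing order, write $f_k(\tilde A)=\sum_{j\le k}f(\mu_j)v_jv_j^T$. The function $\omega$ is nondecreasing and subadditive, so for $\delta>0$,

$$|f(x)-f(y)|\le\omega(\delta)\,(1+|x-y|/\delta).\tag{4}$$

**Lemma 3 (Spectral Transfer).** If $\tilde A$ is PSD, $\|A-\tilde A\|_2\le\delta$ with $\delta>0$, and $\omega(\delta)<\infty$, then

$$\|f(A)-f_k(\tilde A)\|_F^2\le\mathrm{OPT}_f^2+12\sqrt k\,\omega(\delta)\,\mathrm{OPT}_f+49k\,\omega(\delta)^2.$$

*Proof.* Define $p_{ij}$ for all $i,j\le n$. For every $j$ and every $i$, respectively,

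$$\sum_ip_{ij}(\lambda_i-\mu_j)^2=\|(A-\tilde A)v_j\|^2\le\delta^2,\qquad\sum_jp_{ij}(\lambda_i-\mu_j)^2=\|(A-\tilde A)u_i\|^2\le\delta^2.$$

By (4) and Minkowski's inequality, the first sum in (2) is at most $4k\omega(\delta)^2$.

Put $\Delta_i=|f(\lambda_i)-f(\tau)|$ and $a=3\sqrt k\,\omega(\delta)$. Weyl's inequality gives $\mu_j\ge\tau-\delta$ for $j\le k$, and $\mu_j\le\tau+\delta$ for $j>k$. So whenever exactly one of $i,j$ is at most $k$, we have $|\lambda_i-\tau|\le|\lambda_i-\mu_j|+\delta$. By (4), $\Delta_i\le\omega(\delta)(2+|\lambda_i-\mu_j|/\delta)$. Summing with weights $p_{ij}$ gives

$$\sum_{i>k}p_i\Delta_i^2\le a^2,\qquad\sum_{i\le k}(1-p_i)\Delta_i^2\le a^2.$$

Let $s=\sum_{i>k}p_i=\sum_{i\le k}(1-p_i)$. Since $f(\tau)=f(\lambda_i)+\Delta_i$ for $i>k$, Minkowski's inequality gives $f(\tau)\sqrt s\le\mathrm{OPT}_f+a$.

By Cauchy–Schwarz, the second sum in (2) is

$$\sum_{i\le k}(1-p_i)(\Delta_i^2+2f(\tau)\Delta_i)\le a^2+2a(\mathrm{OPT}_f+a).$$

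The third is at most $\sum_{i>k}2p_if(\tau)\Delta_i\le2a(\mathrm{OPT}_f+a)$. Adding the three bounds proves the lemma. ∎

For more regular functions, a Frobenius approximation is enough.

**Definition 4 (Steepness).** A function $f$ with $f(0)=0$ has *steepness at most* $L\ge1$ if

$$\frac{f(x)-f(y)}{x-y}\le L\,\frac{f(z)}{z}\qquad\text{whenever }0\le y<x\text{ and }0<z\le x.$$

Concave functions with $f(0)=0$ have steepness at most $1$. The next lemma is of the same kind as the theorems of [PMM24, CS26], and we claim no novelty for its concave case.

**Lemma 5 (Frobenius Transfer).** Let $f$ have steepness at most $L$. If $\tilde A$ is PSD of rank at most $k$ and $\|A-\tilde A\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2$, then $\|f(A)-f(\tilde A)\|_F^2\le(1+4L^2\epsilon)\mathrm{OPT}_f^2$.

*Proof.* If $\tau=0$ then $\tilde A=A$. Otherwise let $c=\inf_{0<z\le\tau}f(z)/z$ and $b=Lc$. Then $\mathrm{OPT}_f\ge c\|A-A_k\|_F$, and

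$$f(x)-f(y)\le b(x-y)\qquad\text{for }0\le y\le x,\ x\ge\tau.$$

We compare (2) for $f$ with (2) for the identity function. For $\lambda\ge\tau$ and $\mu\ge0$,

$$(f(\lambda)-f(\mu))^2\le b^2(\lambda-\mu)^2,\qquad f(\lambda)^2-f(\tau)^2\le b^2(\lambda^2-\tau^2).$$

For $\lambda\le\tau$, we have $f(\tau)^2-f(\lambda)^2\le2b^2\tau(\tau-\lambda)\le2b^2(\tau^2-\lambda^2)$. We also have $|f(\lambda)-f(\mu)|\le b(|\lambda-\mu|+\tau-\lambda)$. This is immediate if $\mu\ge\tau$, and otherwise follows by bounding the left side by $f(\tau)-f(\min\{\lambda,\mu\})$. Hence

$$(f(\lambda)-f(\mu))^2+f(\tau)^2-f(\lambda)^2\le4b^2\big((\lambda-\mu)^2+\tau^2-\lambda^2\big).$$

The excess error for $f$ is therefore at most $4b^2\epsilon\|A-A_k\|_F^2\le4L^2\epsilon\,\mathrm{OPT}_f^2$. ∎

## 3 Residual Sampling

We need spectral error $O(\|A-A_K\|_F/\sqrt K)$ from $\tilde O(nK)$ reads. The spectral algorithm of [MW17] has a quadratic dependence on the rank. A guarantee of the kind we need underlies the ridge regression result of [BCW20]. We give a separate short proof, by applying the rejection sampling idea of Bhattacharjee, Epperly, Musco and Tian [BEMT26] to an indefinite residual.

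**Lemma 6 (Known Algorithms).** Given a PSD matrix $A$ and a rank $K$, the following can be computed.

1. From $\tilde O(nK)$ entries, with probability $99/100$: a matrix $N$ with $A-N\succeq0$ and $\mathrm{tr}(A-N)\le2\,\mathrm{tr}(A-A_K)$. This is the Nyström approximation of [MM17, CMM17]; see [MW17, Lemmas 4 and 31].
2. From $\tilde O(nK)$ entries, with probability $9/10$: a symmetric $B_0$ with $\|A-B_0\|_F^2\le2\|A-A_K\|_F^2$. This is the symmetric part of the output of [MW17, Theorem 9].
3. From $\tilde O(nK/\epsilon)$ entries, with probability $99/100$: a PSD $\tilde A$ of rank at most $K$ with $\|A-\tilde A\|_F^2\le(1+\epsilon)\|A-A_K\|_F^2$ [BCW20, Theorem 4.1 and Remark 1.2].

Write $M_i$ for row $i$ of a matrix $M$. Let $\gamma=c_0\log(2n)$ for a sufficiently large constant $c_0$.

**Lemma 7 (Row Sampling).** Let $M$ have $n$ rows and at most $2n$ columns, with $\|M\|_2\le1$. Run $t$ independent trials. Each selects at most one index, and selects $i$ with probability $\theta_i/t$, where $\theta_i\ge\gamma\|M_i\|^2/4$. Let $D$ be diagonal, with $D_{ii}$ equal to the number of selections of $i$ divided by $\theta_i$, and $0/0=0$. Then $\|M^TDM-M^TM\|_2\le1/2$ with probability $99/100$.

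*Proof.* The matrix $M^TDM$ has mean $M^TM$ and is a sum of independent PSD matrices of norm at most $4/\gamma$. Their second moments sum to at most $(4/\gamma)M^TM$ in the semidefinite order. Apply the matrix Bernstein inequality [Tro15]. ∎

Suppose that $R=A-B_0$, and that we know numbers $w_{ij}\ge R_{ij}^2$ with sum $W$, a scale $g>0$, and numbers $\nu_i\ge0$. The procedure $\mathrm{Sample}(\nu)$ runs $t=\lceil\gamma(W/g^2+\sum_i\nu_i)\rceil$ trials. Each trial takes at most one of the following actions.

- For each pair $(i,j)$, with probability $\gamma w_{ij}/(g^2t)$: read $A_{ij}$, then select $i$ with probability $R_{ij}^2/w_{ij}$.
- For each $i$, with probability $\gamma\nu_i/t$: select $i$.

This realizes Lemma 7 with $\theta_i=\gamma(\|R_i\|^2/g^2+\nu_i)$. We read every selected row in full, which reveals its $\theta_i$, and return $D$.

**Algorithm 1. Spectral Approximation**

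1. Compute $N$ and $B_0$ by Lemma 6, and read the diagonal of $A$. Write $E=A-N$ and $R=A-B_0$. Set $w_{ij}=2E_{ii}E_{jj}+2(N-B_0)_{ij}^2$ and $W=\sum_{ij}w_{ij}$. If $W=0$, return $B_0$.
2. Draw $100n$ independent pairs with probabilities $w_{ij}/W$. Let $Y$ be the average of $WR_{ij}^2/w_{ij}$ over them. Set $F=2(Y+W/n)$ and $g=\sqrt{F/K}$.
3. Let $D=\mathrm{Sample}(0)$ and $C=RD^{1/2}$. Let $Q$ be an orthonormal basis for the column span of $C$.
4. Let $D'=\mathrm{Sample}(\nu)$, where $\nu_i=\|C_i\|^2/g^2+\|Q_i\|^2$. Set $X=(Q^TD'Q)^+Q^TD'R$.
5. Take the symmetric part of $B_0+QX$, set its negative eigenvalues to zero, and return the result $\tilde A$.

**Lemma 8 (Spectral Approximation).** Let $h=\|A-A_K\|_F/\sqrt K$. With probability at least $4/5$, Algorithm 1 reads $\tilde O(nK)$ entries and returns a PSD matrix $\tilde A$ with $\|A-\tilde A\|_2\le44h$.

*Proof.* Condition on the success of Step 1. Since $E\succeq0$ and $R=E+(N-B_0)$, we have $R_{ij}^2\le w_{ij}$. In particular, $W=0$ implies $B_0=A$. Also $\mathrm{tr}E\le2\sqrt{nK}\,h$, so

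$$W=2(\mathrm{tr}E)^2+2\|R-E\|_F^2\le6(\mathrm{tr}E)^2+4\|R\|_F^2\le32nKh^2.$$

The estimator $Y$ has mean $\|R\|_F^2$ and variance at most $W\|R\|_F^2/(100n)$. By Chebyshev's inequality, with probability $99/100$,

$$\|R\|_F^2+W/n\le F\le3(\|R\|_F^2+W/n).$$

Condition on this too. Then $g\le11h$, $\|R\|_F^2\le Kg^2$ and $W\le nKg^2$.

For Step 3, apply Lemma 7 to $M=R(R^2+g^2I)^{-1/2}$. This gives

$$R^2\preceq2CC^T+g^2I.$$

Let $R'=(I-QQ^T)R$. Multiplying the last inequality on both sides by $I-QQ^T$ gives $\|R'\|_2\le g$. Multiplying instead by $QQ^T$ gives $\|(QQ^TR)_i\|^2\le2\|C_i\|^2+g^2\|Q_i\|^2$. Hence

$$\|R'_i\|^2\le2\|R_i\|^2+4\|C_i\|^2+2g^2\|Q_i\|^2.$$

Since $Q^TR'=0$, the matrix $M=[\,Q,\ R'/g\,]$ has norm at most $1$, and its rows satisfy the hypothesis of Lemma 7 in Step 4. We obtain $Q^TD'Q\succeq I/2$ and $\|Q^TD'R'\|_2\le g/2$. Therefore

$$\|R-QX\|_2=\|R'-Q(Q^TD'Q)^{-1}Q^TD'R'\|_2\le2g.$$

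Symmetrizing does not increase the error. Removing negative eigenvalues at most doubles it, because $A\succeq0$. The final error is at most $4g\le44h$.

Step 3 selects at most $\gamma K$ rows in expectation, and $\mathbb E\|C\|_F^2=\|R\|_F^2$. So $\mathbb E\sum_i\nu_i\le(\gamma+1)K$, and Steps 3 and 4 read $O(nK\gamma^2)$ entries in expectation. We abort at $100$ times this bound. The failure probabilities sum to at most $15/100$. ∎

## 4 Full Algorithms

**Theorem 9 (General Upper Bound).** If $S(f)\le S$, $S\ge1$ and $0<\epsilon\le1$, then $\mathcal Q_f(n,k,\epsilon)=\tilde O(nkS^2/\epsilon^2)$. A single run serves all such $f$ simultaneously.

*Proof.* Let $K=k+\lceil c_1kS^2/\epsilon^2\rceil$ for a large constant $c_1$. If $K\ge n$, read all of $A$. Otherwise compute $\tilde A$ by Lemma 8 and output $f_k(\tilde A)$. If $h=0$ this is exact, so assume $h>0$. We first claim that

$$\sum_{i>k}\min\{1,\lambda_i^2/h^2\}\ge K-k.$$

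If $\lambda_K\ge h$, the indices $k+1,\dots,K$ contribute $K-k$. If $\lambda_K<h$, the indices $i>K$ contribute $\|A-A_K\|_F^2/h^2=K$.

For $0<\lambda\le h$, subadditivity gives $\omega(h)\le(2h/\lambda)\omega(\lambda)$. Together with $\omega\le Sf$, this shows that for every $\lambda\ge0$,

$$f(\lambda)\ge\frac{\omega(h)}{2S}\min\{1,\lambda/h\}.$$

Hence $\mathrm{OPT}_f^2\ge(K-k)\omega(h)^2/(4S^2)$. Since $\omega(44h)\le44\omega(h)$, a large enough $c_1$ gives $\sqrt k\,\omega(44h)\le\epsilon\,\mathrm{OPT}_f/20$. Lemma 3 with $\delta=44h$ now gives (1). ∎

**Theorem 10 (Upper Bound for Bounded Steepness).** If $f(0)=0$, $f$ has steepness at most $L$, and $0<\epsilon\le1$, then $\mathcal Q_f(n,k,\epsilon)=\tilde O(nkL^2/\epsilon)$.

*Proof.* Run Lemma 6(3) with rank $k$ and accuracy $\epsilon/(4L^2)$, and apply Lemma 5. ∎

## 5 Query Lower Bounds

We state the three lower bounds and then prove them in order. All implied constants in this section are absolute.

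**Theorem 11 (Quadratic Lower Bound).** Suppose $S(f)=\infty$, and let $\Gamma\ge1$. An algorithm that outputs $B$ with $\|f(A)-B\|_F\le\Gamma\cdot\mathrm{OPT}_f$ with probability $2/3$ on every PSD input must read $n(n-1)/6$ entries in the worst case. This holds even if $B$ may have any rank.

**Theorem 12 (Lower Bound for Each Function).** Let $f(0)=0$, and let $0<z<x$ satisfy $0<f(z)<f(x)$. Put

$$\rho=\frac{z^2\,(f(x)^2-f(z)^2)}{x^2f(z)^2}.$$

If $0<\epsilon\le\rho/40$ and $k\le n/800$, then $\mathcal Q_f(n,k,\epsilon)=\Omega(\min\{n^2,nk\rho/\epsilon\})$. The bound holds for inputs of rank $O(k\rho/\epsilon)$ whose only nonzero eigenvalues are $x$, $z$ and $y=z(x-z)/(2x-z)$.

**Theorem 13 (Optimality of Theorem 9).** For $S\ge1$, define $f(0)=0$ and $f(x)=1+S(\lceil x\rceil-1)$ for $x>0$. Then $S(f)\le S$. If $0<\epsilon\le1/40$ and $k\le n/8$, then $\mathcal Q_f(n,k,\epsilon)=\Omega(\min\{n^2,nkS^2/\epsilon^2\})$.

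### 5.1 One Hidden Entry

As in the spectral norm example of [MW17], we hide one symmetric pair of entries. Here its role is to move a large eigenvalue across an interval on which $f$ rises sharply.

*Proof of Theorem 11.* Choose $x\ge0$ and $h>0$ with $f(x+h)-f(x)>2\Gamma n^{3/2}f(h)$. Splitting $[x,x+h]$ into $n$ equal intervals, we find $y$ with

$$f(y+h/n)-f(y)>2\Gamma\sqrt n\,f(h).\tag{5}$$

In particular $f(y+h/n)>f(h)$, so $y>h-h/n\ge h/2$. Let $u$ be the all-ones vector divided by $\sqrt n$. For $i<j$ define

$$A^0=\tfrac h2I+(y-\tfrac h2)uu^T,\qquad A^{ij}=A^0+\tfrac h2(e_ie_j^T+e_je_i^T).$$

These matrices are PSD and have second eigenvalue at most $h$. So each has $\mathrm{OPT}_f\le\sqrt n f(h)$. Their top eigenvalues satisfy $\lambda_1(A^0)=y$ and $\lambda_1(A^{ij})\ge u^TA^{ij}u=y+h/n$.

By (5), $\|f(A^{ij})-f(A^0)\|_F>2\Gamma\sqrt nf(h)$, so no output is correct for both inputs. With the same random bits, the two runs agree until entry $(i,j)$ or $(j,i)$ is read. The run on $A^0$ must therefore read one of them with probability at least $1/3$. Summing over $i<j$ proves the theorem. ∎

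### 5.2 Hidden Types and Signs

Theorems 12 and 13 use distributions of the following form. By Yao's principle, it suffices to show that every deterministic algorithm with too few reads fails on them with probability greater than $1/3$.

**Definition 14 (Typed Matrix).** The indices consist of *anchors* with fixed types in $[r]$, $mr$ *test indices* divided into $m$ batches of size $r$, and padding indices with no type. In each batch, an independent uniformly random bijection assigns types $\pi(i)\in[r]$. Each test index also has an independent uniform sign $s_i\in\{\pm1\}$. A random symmetric matrix is *typed* if:

- Diagonal entries, and entries involving no test index, are deterministic.
- Any other entry is zero unless its two indices have the same type. In that case it is determined by its position, that type, and the signs of the test indices involved.

A test index becomes *exposed* when the algorithm reads an off-diagonal entry joining it to an index of the same type. Let $\mathcal F$ record all the types and the exposed signs.

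Given the types, a deterministic algorithm can be simulated by inspecting each sign only when it is exposed. So each newly exposed sign is uniform and independent of the past. The output is determined by $\mathcal F$. Conditioned on $\mathcal F$, the unexposed signs are independent and uniform.

**Lemma 15 (Few Signs Are Exposed).** Let $0<\delta<1$. A deterministic algorithm that reads $q\le\delta^3mr^2/800$ entries of a typed matrix exposes at most $\delta mr$ test indices in expectation.

*Proof.* We count certificates, as in [BEMT26, Theorem 7]. Fix a batch, and condition on all signs and on all types outside the batch. Entries within the batch carry no information, since its types are distinct. An entry joining $i$ in the batch to an outside index of type $a$ asks the question "is $\pi(i)=a$?". The run is determined by the answers to these questions. We omit questions about an index that is already exposed, as their answers are known.

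Put $t=\lfloor\delta^2r^2/100\rfloor$ and $b=\lceil\delta r/2\rceil$. Specifying the positions of the first $b$ positive answers among the first $t$ questions determines the run up to that point. It thus specifies $\pi$ at $b$ distinct indices, an event of probability at most $(r-b)!/r!\le(e/r)^b$. The probability of $b$ positive answers among the first $t$ questions is therefore at most

$$\binom tb\Big(\frac er\Big)^b\le\Big(\frac{e^2t}{br}\Big)^b\le\frac\delta4.$$

Let $q'$ count the reads that touch the batch. Fewer than $b$ of its indices are exposed unless this event occurs or $q'>t$. Removing the conditioning and applying Markov's inequality to $q'$, the expected number exposed in the batch is at most

$$\frac{\delta r}2+\frac{\delta r}4+\frac{100\,\mathbb Eq'}{\delta^2r}.$$

Each read touches at most two batches. Summing gives $\frac34\delta mr+200q/(\delta^2r)\le\delta mr$. ∎

We use $\delta=1/1000$ below. In both constructions $r=kd$, and the types are divided into $k$ *groups* of $d$ types each. Each group thus has exactly $md$ test indices. Padding rows and columns are zero. We write $P$ for a rank-$k$ projection, determined by the output, whose range contains the output's columns.

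### 5.3 Signs That Turn the Eigenvectors

*Proof of Theorem 12.* Set

$$d=\Big\lfloor\min\Big\{\frac\rho{20\epsilon},\frac n{4k}\Big\}\Big\rfloor\ge2,\qquad m=\Big\lfloor\frac{n-r}r\Big\rfloor,$$

and use one anchor per type. Then $mr\ge n/2$ and $md\ge400$. Since $mr^2=\Omega(\min\{n^2,nk\rho/\epsilon\})$, it suffices to rule out algorithms that meet the budget of Lemma 15.

Let $U\in\mathbb R^{r\times k}$ have the normalized indicators of the groups as its columns. Let $T\in\mathbb R^{mr\times r}$ have entry $s_i/\sqrt m$ at position $(i,\pi(i))$ and zeros elsewhere. Both have orthonormal columns. On the anchors and test indices, define

$$A=\frac z2\begin{pmatrix}I&T^T\\T&TT^T\end{pmatrix}+(x+y-z)\begin{pmatrix}UU^T&0\\0&0\end{pmatrix}.$$

This matrix is typed, and it is a sum of two PSD matrices.

For a unit vector $v\in\mathbb R^r$ orthogonal to $U$, the plane spanned by $(v,0)$ and $(0,Tv)$ is invariant, with eigenvalues $z$ and $0$. If $v$ is a column of $U$, then $A$ acts on this plane as

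$$\begin{pmatrix}x+y-z/2&z/2\\z/2&z/2\end{pmatrix},$$

which has trace $x+y$ and determinant $xy$. The nonzero spectrum is therefore $x$ with multiplicity $k$, $z$ with multiplicity $r-k$, and $y<z$ with multiplicity $k$. Hence $\lambda_{k+1}=z$ and $\mathrm{OPT}_f^2\le rf(z)^2$. The top $k$ eigenvectors are the columns of

$$V=\begin{pmatrix}U\cos\phi\\TU\sin\phi\end{pmatrix},\qquad\sin^2\phi=\frac{z^2}{z^2+(2x-z)^2}\ge\frac{z^2}{4x^2}.$$

Write $V=\bar V+Z$, where $Z$ consists of the rows of $V$ at unexposed test indices. Each such row has a single nonzero entry, $s_i\sin\phi/\sqrt{md}$. Both $\bar V$ and $P$ are determined by $\mathcal F$.

By Lemma 15 and Markov's inequality, with probability at least $0.99$ at most half of the test indices are exposed. In that case $\|Z\|_F^2\ge\frac k2\sin^2\phi$. Independence of the unexposed signs gives

$$\mathbb E\big[\|PZ\|_F^2\mid\mathcal F\big]\le\frac{\sin^2\phi}{md}\,\mathrm{tr}P\le\frac{k\sin^2\phi}{400}.$$

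Thus, with probability at least $0.98$,

$$\|(I-P)Z\|_F^2\ge\tfrac k4\sin^2\phi.\tag{6}$$

Flipping all unexposed signs preserves the conditional distribution and the event (6), and replaces $Z$ by $-Z$. At least one of $\|(I-P)(\bar V\pm Z)\|_F$ is at least $\|(I-P)Z\|_F$. So $\|(I-P)V\|_F^2\ge\frac k4\sin^2\phi$ with probability at least $0.49$. On this event, (3) gives

$$\|f(A)-B\|_F^2-\mathrm{OPT}_f^2\ge\frac{k\rho f(z)^2}{16}>\epsilon kdf(z)^2\ge\epsilon\,\mathrm{OPT}_f^2,$$

and the algorithm fails. ∎

### 5.4 Signs That Break Ties

*Proof of Theorem 13.* For $x>0$ we have $f(x+h)-f(x)\le S\lceil h\rceil\le Sf(h)$, and the case $x=0$ is immediate. Hence $S(f)\le S$.

**The distribution.** Put $\sigma=\lfloor1/(20\epsilon)\rfloor\ge2$ and $J=f(\sigma)=1+S(\sigma-1)$. Then $J\ge2$ and $S/(60\epsilon)\le J\le S/(20\epsilon)$. Let $d$ be the largest odd integer at most $\min\{J^2/2,\ n/(8k)\}$. Let $m$ be the largest odd integer with $mr\le n-2r$. Then $mr\ge n/2$ and $mr^2=\Omega(\min\{n^2,nkS^2/\epsilon^2\})$, so again it suffices to rule out the budget of Lemma 15.

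Each type $a$ has two anchors, $(a,+)$ and $(a,-)$. Take orthonormal vectors $e_{a,s}$ and $e'_{\ell,s}$, indexed by types $a$, groups $\ell$ and signs $s$. For a small $\eta>0$, define $b>0$ by

$$\frac12+b^2=\sigma-\frac{\eta^2m}{4\sigma}.$$

Let $A$ be the Gram matrix of the following vectors:

- $e_{a,s}/\sqrt2+(b/\sqrt d)\,e'_{\ell,s}$ for the anchor $(a,s)$, where $\ell$ is the group of $a$;
- $\eta\,e_{\pi(i),s_i}$ for the test index $i$.

This matrix is PSD and typed. After a permutation it splits into $2k$ diagonal blocks, one for each pair $(\ell,s)$, and the zero padding.

**The spectrum.** Let $n_{\ell,s}$ count the test indices in block $(\ell,s)$, so that $n_{\ell,+}+n_{\ell,-}=md$. Let $u\in\mathbb R^d$ be the normalized all-ones vector. The nonzero eigenvalues of the block are those of

$$\begin{pmatrix}I_d/2&bu/\sqrt2\\bu^T/\sqrt2&b^2\end{pmatrix}+\eta^2\begin{pmatrix}H&0\\0&0\end{pmatrix},$$

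where $H$ is diagonal and counts the block's test indices of each type. In particular, $\mathrm{tr}H=n_{\ell,s}$.

The first matrix has a simple top eigenvalue $1/2+b^2$, with eigenvector proportional to $(u/\sqrt2,\,b)$. Its other eigenvalues are at most $1/2$. By first-order perturbation, the top eigenvalue of the block is

$$\sigma+\frac{\eta^2}{2d\sigma}\Big(n_{\ell,s}-\frac{md}2\Big)+O(\eta^4).$$

The constant here may depend on all the other parameters. There are finitely many choices of types and signs, so one sufficiently small $\eta$ works for all of them in what follows.

Since $md$ is odd, group $\ell$ has a majority sign $\chi_\ell$. The top eigenvalue of block $(\ell,\chi_\ell)$ lies in $(\sigma,\sigma+1)$, where $f=J+S$. That of block $(\ell,-\chi_\ell)$ lies in $(\sigma-1,\sigma)$, where $f=J$. There are at most $2kd$ other nonzero eigenvalues, all at most $1$. Hence

$$f(\lambda_k)=J+S,\qquad f(\lambda_{k+1})=J,\qquad\mathrm{OPT}_f^2\le kJ^2+2kd\le2kJ^2.$$

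Let $\xi_{\ell,s}\in\mathbb R^n$ be the normalized indicator of the anchors of block $(\ell,s)$. As $\eta\to0$, the top eigenvector of that block tends to $\xi_{\ell,s}$. So we may assume that, for every projection $P$, the top eigenvectors $u_1,\dots,u_k$ of $A$ satisfy

$$\sum_{i\le k}\|Pu_i\|^2\le\sum_\ell\|P\xi_{\ell,\chi_\ell}\|^2+0.1k.\tag{7}$$

**The majorities stay hidden.** Let $X_\ell$ be the number of exposed signs in group $\ell$, and let $Z_\ell$ be their sum. Each newly exposed sign is fresh, so $\mathbb EZ_\ell^2=\mathbb EX_\ell$.

A sum of $t\ge1$ uniform signs takes each value with probability at most $1/\sqrt t$. By symmetry, adding the integer $Z_\ell$ to such a sum biases its sign by at most $|Z_\ell|/\sqrt t$. Therefore

$$\big|\mathbb E[\chi_\ell\mid\mathcal F]\big|\le\mathbf 1[X_\ell>md/2]+|Z_\ell|\sqrt{2/(md)}.$$

By Lemma 15, the average of $\mathbb EX_\ell/(md)$ over $\ell$ is at most $\delta=1/1000$. Markov's and Jensen's inequalities then give

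$$\frac1k\sum_\ell\mathbb E\big|\mathbb E[\chi_\ell\mid\mathcal F]\big|\le2\delta+\sqrt{2\delta}<0.05.$$

The numbers $p_{\ell,s}=\|P\xi_{\ell,s}\|^2$ are determined by $\mathcal F$, lie in $[0,1]$, and sum to at most $k$. Hence

$$\mathbb E\sum_\ell p_{\ell,\chi_\ell}=\mathbb E\sum_\ell\Big(\frac{p_{\ell,+}+p_{\ell,-}}2+\chi_\ell\,\frac{p_{\ell,+}-p_{\ell,-}}2\Big)\le0.525k.$$

By Markov's inequality, this sum is less than $0.8k$ with probability at least $1-0.525/0.8>1/3$. On that event, (3) and (7) show that the excess error is at least

$$0.1k\big((J+S)^2-J^2\big)\ge0.2kSJ>2\epsilon kJ^2\ge\epsilon\,\mathrm{OPT}_f^2.$$

So the algorithm fails with probability greater than $1/3$. ∎

## 6 Concave Functions and Powers

We finish with three cases in which Theorems 10 and 12 match.

**Corollary 16 (Concave Functions).** Fix a concave $f$ with $f(0)=0$ that is not constant on $(0,\infty)$. For all sufficiently small $\epsilon$, depending on $f$, and all $k\le n/800$,

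$$\mathcal Q_f(n,k,\epsilon)=\tilde\Theta(\min\{n^2,nk/\epsilon\}).$$

*Proof.* The function has steepness at most $1$, so Theorem 10 gives the upper bound. It is positive on $(0,\infty)$, so some pair $z<x$ satisfies the hypotheses of Theorem 12. ∎

This covers $x^\alpha$ for $0<\alpha\le1$, $\log(1+x)$ and $x/(x+\lambda)$. For functions without sharp local rises, the additional cost of superlinear growth is quadratic.

**Corollary 17 (Superlinear Growth).** Let $f(0)=0$ and $f>0$ on $(0,\infty)$. Suppose that $(f(x)-f(y))/(x-y)\le\beta f(x)/x$ for all $0\le y<x$, and that

$$G=\sup_{0<z\le x}\frac{f(x)/x}{f(z)/z}$$

satisfies $2\le G<\infty$. For $\epsilon\le1/40$ and $k\le n/800$,

$$\Omega(\min\{n^2,nkG^2/\epsilon\})\le\mathcal Q_f(n,k,\epsilon)\le\tilde O(nk\beta^2G^2/\epsilon).$$

*Proof.* The steepness is at most $\beta G$, which gives the upper bound. Choose $z<x$ for which the ratio defining $G$ is at least $G/\sqrt2$. Then $\rho\ge G^2/2-1\ge G^2/4\ge1$, and Theorem 12 applies. ∎

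**Corollary 18 (Matrix Powers).** Fix $\alpha>1$. Let $\kappa\ge6$, $\epsilon\le1/60$ and $k\le n/800$. On PSD matrices whose nonzero eigenvalues are promised to lie in $[1,\kappa]$, the query complexity of (1) for $A^\alpha$ is

$$\tilde\Theta\big(\min\{n^2,\ nk\kappa^{2\alpha-2}/\epsilon\}\big).$$

*Proof.* Define $\tilde f(t)$ to be $t$ on $[0,1]$, $t^\alpha$ on $[1,\kappa]$, and $\kappa^{\alpha-1}t$ for $t>\kappa$. Under the promise, $\tilde f(A)=A^\alpha$. This function is $\alpha\kappa^{\alpha-1}$-Lipschitz and satisfies $\tilde f(t)\ge t$. Its steepness is thus at most $\alpha\kappa^{\alpha-1}$, and Theorem 10 gives the upper bound.

For the lower bound, apply Theorem 12 with $z=3$ and $x=\kappa$. The third eigenvalue $y=3(\kappa-3)/(2\kappa-3)$ is at least $1$, so the hard inputs satisfy the promise. Finally, $\rho\ge\frac34(\kappa/3)^{2\alpha-2}$. ∎
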